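# An Exact Batch-wise Variational Algorithm for Bayesian Variable Selection with Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Wang and Liang (2016) proved frequentist and Bayesian selection consistency for a batch-wise variational algorithm with a spike-and-slab prior. Their design condition fails for every design in general position with $p>n$. We change the update of the inclusion probabilities so that it maximizes the variational objective exactly. We then prove both kinds of consistency after polynomially many iterations, with unknown noise variance, assuming of the design only a lower bound on sparse eigenvalues. The sample size required is of order $K\log p$, where $K$ is an effective number of signals. It never exceeds $s+\sigma^2/\beta_{\min}^2$ and can be far smaller than the sparsity $s$. For instance, $s$ may be proportional to $n$ while $\log p=\sqrt n$ and all pairs of features have correlation $1/2$. For Gaussian designs the algorithm also reaches the global maximum of the objective up to a vanishing error, and the order $K\log p$ is minimax optimal.

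## 1. Introduction

In the linear model $y=X\beta^*+\epsilon$, with $n$ observations and $p$ features, variable selection asks for the set $S=\{j:\beta_j^*\neq0\}$, whose size we denote by $s$. A spike-and-slab prior answers this question with a distribution over models, and variational Bayes (VB) approximates that distribution by optimization (Carbonetto and Stephens, 2012). The objective is not concave, so a theorem about its maximizer need not describe what an algorithm returns.

Huang, Wang and Liang (2016), henceforth HWL, analyzed an algorithm directly. After one batch-wise iteration, it selects $S$ and gives the true model a probability tending to one, even for exponentially large $p$. However, HWL assume that the spans of the relevant and irrelevant columns meet only at zero. For $p>n$ this excludes every design in general position.

Later work on VB takes two forms. Among results on iterates, Ormerod et al. (2017) prove selection consistency for fixed $p$, and Pati (2026) studies local stability. In high dimensions, Ray and Szabó (2022) obtain contraction rates for the global optimizer. Huang, Zhang and Zhang (2026) treat a computed solution when $s\log p<n$, on the event that its objective value is close to the maximum. Li et al. (2026) obtain selection consistency for mixture approximations with $s\log p=o(n)$.

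Outside VB, concave penalties select consistently without an irrepresentable condition (Loh and Wainwright, 2017), and under a restricted eigenvalue condition alone (Feng and Zhang, 2019). On random designs these results need $n\gtrsim s\log(p/s)$. Unequal coefficients are known to reduce this requirement when the design has independent Gaussian entries. Fletcher et al. (2012) show this when the ranking of the magnitudes is known, and Wen et al. (2020) show it for orthogonal matching pursuit without noise. Related effects occur in coding (Joseph and Barron, 2014) and message passing (Takeuchi, 2024).

In this paper we obtain both conclusions of HWL from $n\gtrsim K\log p$ observations, where $K$ is defined in (5). We need no upper eigenvalue bound, no incoherence, no warm start, and no knowledge of $s$ or $\sigma$. We know of no earlier polynomial-time method, Bayesian or otherwise, with this guarantee for correlated designs.

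Our conditions and those of HWL are not nested. Theirs allow some collinear designs and some dense coefficient vectors that ours exclude. For designs in general position with $p>n$, theirs never hold.

Section 2 describes the two algorithms, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $X_A$ for the columns indexed by $A$, and $a\vee b=\max(a,b)$. For $\phi\in(0,1)^p$, let $|\phi|=\sum_j\phi_j$. Put $H(x)=x\log x+(1-x)\log(1-x)$, and let $\mathrm{KL}(x,x')$ be the Kullback–Leibler divergence of $\mathrm{Bern}(x)$ from $\mathrm{Bern}(x')$.

## 2. Variational Approximation

### 2.1 The Model

Let $\epsilon\sim\mathrm N(0,\sigma^2I_n)$, $p\ge2$ and $\|X_j\|^2=n$. There is no intercept. Writing $\varsigma^2$ for the variance parameter of the fitted model, we use the prior of HWL:
$$
\beta_j\mid\gamma_j\sim\gamma_j\mathrm N(0,v_1\varsigma^2)+(1-\gamma_j)\delta_0,\qquad \gamma_j\sim\mathrm{Bern}(\theta),
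$$
$$
\varsigma^2\sim\mathrm{IG}(\nu/2,\nu\lambda/2),\qquad\theta\sim\mathrm{Beta}(a_0,b_0).
$$
The constants $\sigma,\nu,\lambda>0$ and $a_0,b_0>1$ are fixed. Everything else may depend on $n$.

### 2.2 The Objective Function

The variational distribution makes the $\beta_j$ independent, with laws $\phi_j\mathrm N(\mu_j,\sigma_j^2)+(1-\phi_j)\delta_0$ and means $m_j=\phi_j\mu_j$. The parameters $\varsigma^2$ and $\theta$ receive point estimates. Set
$$
n_v=n+1/v_1,\qquad N=n+\nu+2,\qquad \ell(\theta)=\tfrac12\log(1+nv_1)-\operatorname{Logit}\theta,
$$
$$
Q(\phi,m)=\|y-Xm\|^2+\sum_j\Big(\frac{n_v}{\phi_j}-n\Big)m_j^2+\nu\lambda .
$$
At the optimal slab variances $\sigma_j^2=\varsigma^2/n_v$, the objective of HWL is, up to a constant,
$$
\begin{aligned}
\Omega={}&-\frac N2\log\varsigma^2-\frac{Q(\phi,m)}{2\varsigma^2}-\ell(\theta)|\phi|-\sum_jH(\phi_j)\\
&+(a_0-1)\log\theta+(p+b_0-1)\log(1-\theta).
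\end{aligned}\tag{1}
$$

### 2.3 Algorithm 1: Batch-wise VB

HWL update all the means at once. In terms of $m$, their step is
$$
m=\big(X^TX+\operatorname{diag}\{n_v/\phi_j-n\}\big)^{-1}X^Ty. \tag{2}
$$
They then hold $\mu_j=m_j/\phi_j$ fixed and set
$$
\operatorname{Logit}\phi_j^+=-\ell(\hat\theta)+\frac{n_v\mu_j^2}{2\hat\sigma^2}. \tag{3}
$$
Their theory replaces $n$ in (3) by a smaller $a_n$ with $a_nv_1\to\infty$. It starts from $\phi_j=1$, $\hat\sigma^2=1$, $\hat\theta=1/2$, and freezes probabilities that come close to $0$ or $1$.

#### 2.3.1 Limitations in High Dimension

Suppose that $p>n$, $1\le s\le n$, and any $n$ columns are linearly independent. The spans of $X_S$ and $X_{S^c}$ have dimensions summing to $s+\min(n,p-s)>n$. They therefore intersect nontrivially, and condition (C1) of HWL fails.

The conclusion can fail as well. The first update is a ridge estimate, so $\|\mu\|^2\le\|y\|^2/\lambda_{\min}(XX^T)$. For an independent Gaussian design with $p\gg n\gg\log p$, the denominator has order $p$. If $n\|y\|^2=o(p)$, every $\phi_j^+$ tends to zero and is frozen, and the empty model is returned.

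Removing the freezing rule leaves another difficulty. Step (3) maximizes a linearization that omits the term $\Delta^T(X^TX-nI)\Delta$ from $Q$, where $\Delta_j=(\phi_j^+-\phi_j)\mu_j$. This term is large when many correlated features enter together.

### 2.4 Algorithm 2: Exact Batch-wise VB

If $m$ is held fixed instead of $\mu$, then (1) is separable and strictly concave in $\phi$. All inclusion probabilities can then be optimized together without approximation.

#### 2.4.1 Updating Equations

Start from $\phi_j^{(0)}=1/p$. For $t=0,1,\dots$, perform the following steps.

1. **Update $m$.** Compute $m^{(t)}$ from $\phi^{(t)}$ by (2).
2. **Update $\hat\sigma^2$ and $\hat\theta$.** Set
$$\hat\sigma^2=\frac{Q(\phi^{(t)},m^{(t)})}N,\qquad \hat\theta=\frac{|\phi^{(t)}|+a_0-1}{p+a_0+b_0-2}.$$
3. **Update $\phi$.** For each $j$, let $\phi_j^{(t+1)}$ be the unique root $x\in(0,1)$ of
$$
\operatorname{Logit}x=-\ell(\hat\theta)+\frac{n_v}{2\hat\sigma^2}\Big(\frac{m_j^{(t)}}{x}\Big)^2. \tag{4}
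$$

There is no truncation or freezing. Each step maximizes $\Omega$ over its block, whatever the design. Equations (3) and (4) have the same fixed points.

The use of the posterior mean as the parameter follows the penalized regression view of VB in Kim et al. (2024). The iteration is a form of reweighted least squares (Daubechies et al., 2010), and $\hat\sigma$ scales the threshold as in the scaled Lasso (Sun and Zhang, 2012).

#### 2.4.2 Computational Complexity

For $p\ge n$, the Woodbury identity evaluates (2) in $O(n^2p)$ operations. Step 3 consists of $p$ monotone scalar equations, which we take to be solved exactly.

## 3. Asymptotic Analysis

After $t$ iterations, the selected set and the distribution over models are
$$
\hat S_t=\{j:\phi_j^{(t)}>1/2\},\qquad q_t(\gamma)=\prod_j(\phi_j^{(t)})^{\gamma_j}(1-\phi_j^{(t)})^{1-\gamma_j}.
$$
Let $\gamma^*$ be the indicator of $S$, with $s\ge1$, and let $b_1\ge\dots\ge b_s>0$ be the nonzero magnitudes of $\beta^*$. Define
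$$
K=K(\beta^*,\sigma)=\max_{1\le j\le s}\frac{\sigma^2+\sum_{i\ge j}b_i^2}{b_j^2},\qquad L=\tfrac13\log(1+nv_1). \tag{5}
$$
The quantity $1/(K-1)$ is a version of the minimum signal-to-interference-and-noise ratio of Fletcher et al. (2012). The definition and Lemma 6 below give
$$
\frac{s}{\log(1+\|\beta^*\|^2/\sigma^2)}\le K\le s+\frac{\sigma^2}{b_s^2}. \tag{6}
$$
Thus $K\ll s$ requires coefficients spread over many scales.

### 3.1 The Orthogonal Design

The following informal calculation explains (5) and is not used in the proofs. If $X^TX=nI$, then $\mu_j=X_j^Ty/n_v$ at every iteration. Once the $j-1$ largest signals are in the model, $\hat\sigma^2$ is about $\sigma^2+\sum_{i\ge j}b_i^2$. The next signal enters if $nb_j^2/\hat\sigma^2$ exceeds a multiple of $L$, and its entry lowers $\hat\sigma^2$ again. This continues to the last signal when $n\gtrsim KL$, while $L\gtrsim\log p$ keeps the irrelevant features out.

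### 3.2 The General Case

Let $X$ be nonrandom, and let $C_0$ be a sufficiently large absolute constant. We assume the following for some $\kappa=\kappa_n\in(0,1]$.

**(A1) Design.** $\lambda_{\min}(X_A^TX_A)\ge\kappa n$ for every nonempty $A$ with $|A\setminus S|\le40n/(\kappa L)$.

**(A2) Slab variance.** $v_1\ge1\vee(\|\beta^*\|^2/\sigma^2)$.

**(A3) Sample size.** $C_0\kappa^{-2}\log(p\vee n)\le L\le\kappa^2n/(C_0K)$.

Condition (A1) is one-sided, and the number of irrelevant columns it involves can be much smaller than $s$.

Suppose that $\kappa$ is fixed, $p\ge n$, and $v_1$ is a large fixed power of $p$. Then (A2) allows $\|\beta^*\|$ to be polynomial in $p$, and (A3) reduces to $n\gtrsim K\log p$. By (6), the usual conditions $n\gtrsim s\log p$ and $b_s\gtrsim\sigma\sqrt{\log p/n}$ imply this bound. For a bounded number of signals of constant size, $\log p$ may be a small multiple of $n$. The Bayesian consistency theorem of HWL allows at most $\log p=o(n^{1/3})$.

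Let $\beta^\circ$ be the oracle ridge estimate, which vanishes outside $S$ and satisfies $\beta_S^\circ=(X_S^TX_S+I/v_1)^{-1}X_S^Ty$. Put $T_n=C_0\kappa^{-2}nL^3$, which is polynomial in $n$ by (A3). Both consistency theorems follow from one lemma.

**Lemma 1.** *Under (A1)–(A3), with probability tending to one, Algorithm 2 satisfies*
$$
\sum_{j=1}^p|\phi_j^{(t)}-\gamma_j^*|\le e^{-L/10}\quad\text{and}\quad\|m^{(t)}-\beta^\circ\|^2\le\sigma^2e^{-L/10}\qquad\text{for all }t\ge T_n.
$$
*The convergence of this probability is uniform over $(X,\beta^*)$ satisfying the conditions.*

**Theorem 2 (Variable Selection Consistency).** *Under (A1)–(A3),*
$$P(\hat S_t=S\text{ for all }t\ge T_n)\longrightarrow1.$$

**Theorem 3 (Bayesian Consistency).** *Under (A1)–(A3),*
$$P\Big(\inf_{t\ge T_n}q_t(\gamma^*)\ge1-(1+nv_1)^{-1/30}\Big)\longrightarrow1.$$

### 3.3 Correlated Gaussian Designs

Now let $y=\tilde X\tilde\beta+\epsilon$, where the rows of $\tilde X$ are independent $\mathrm N(0,\Sigma)$ vectors, independent of $\epsilon$. The algorithm is applied after each column is scaled to length $\sqrt n$. Let $\Omega_t$ be the objective value after step 2 of iteration $t$.

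**Theorem 4 (Consistency and Global Optimality).** *Let $\Sigma$ be any correlation matrix with $\lambda_{\min}(\Sigma)\ge\kappa_0>0$, and put $C_1=4096C_0$. Suppose that $v_1\ge1\vee(4\|\tilde\beta\|^2/\sigma^2)$ and*
$$
C_1\kappa_0^{-2}\log(p\vee n)\le L\le\frac{\kappa_0^2\,n}{C_1K(\tilde\beta,\sigma)}.
$$
*Then the conclusions of Lemma 1 and Theorems 2 and 3 hold with $\kappa=\kappa_0/16$. Moreover, with probability tending to one,*
$$
\sup\Omega-\Omega_t\le e^{-L/10}\qquad\text{for all }t\ge T_n,
$$
*where the supremum is over all $(\phi,m,\varsigma^2,\theta)$.*

The standard Fano argument (compare Wainwright, 2009) gives a matching lower bound.

**Proposition 5.** *Let $\Sigma=I$, $K\ge2$ and $1\le s<p$. Place the values*
$$
b_j=\sigma K^{-1/2}(1-1/K)^{-(s-j+1)/2},\qquad j=1,\dots,s, \tag{7}
$$
*in order on a uniformly random support $S$. Then $K(\tilde\beta,\sigma)=K$, and every estimator satisfies*
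$$
P(\hat S=S)\le\frac{1+n/\{2(K-1)\}}{\log(p/s)}.
$$

If $s\le(K-1)\log p$, the coefficients (7) have $\|\tilde\beta\|^2\le\sigma^2p$. For $s\le n\le\sqrt p$, the two results then show that the necessary and sufficient sample size has order $K\log p$.

As an example, let all correlations equal $1/2$, let $\log p\sim\sqrt n$, and use (7) with $K=c\sqrt n$ and $s=\lfloor(K-1)\log p\rfloor$. For small $c$, Theorem 4 applies with $v_1$ a fixed power of $p$. Here $s\sim cn$, the product $s\log p$ has order $n^{3/2}$, and the condition number of $\Sigma_{SS}$ has order $n$.

## 4. Conclusions

Holding the posterior mean fixed makes the batch update of the inclusion probabilities exact. The resulting algorithm is consistent in both senses on strongly correlated designs with $p\gg n$, and its sample size depends on $K$ rather than $s$. We have not optimized the constants, the powers of $\kappa$, or the iteration bound. We make no claim that the explicit update (3) has the same guarantees.

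## Appendices

### Appendix A. The Updates in Algorithm 2

Under the variational distribution,
$$E\|y-X\beta\|^2=\|y-Xm\|^2+n\sum_j\{\phi_j(1-\phi_j)\mu_j^2+\phi_j\sigma_j^2\}.$$
The $j$th slab contributes the divergence
$$\frac{\phi_j}2\Big\{\log\frac{v_1\varsigma^2}{\sigma_j^2}-1+\frac{\mu_j^2+\sigma_j^2}{v_1\varsigma^2}\Big\}.$$
Optimizing gives $\sigma_j^2=\varsigma^2/n_v$. Adding the Bernoulli terms and the log priors gives (1).

Define
$$
Z=\frac1{\sqrt{n_v}}\begin{pmatrix}X\\v_1^{-1/2}I_p\\0\end{pmatrix},\qquad z=\frac1{\sqrt{n_v}}\begin{pmatrix}y\\0\\\sqrt{\nu\lambda}\end{pmatrix}.
$$
The columns of $Z$ have unit length, and
$$
R(\phi,m):=Q/n_v=\|z-Zm\|^2+\sum_j(1/\phi_j-1)m_j^2 .
$$
Step 1 minimizes this quadratic in $m$. Its normal equations are
$$
g_j:=Z_j^T(z-Zm)=(1-\phi_j)\mu_j. \tag{8}
$$
Maximizing (1) over $\varsigma^2$ and $\theta$ gives step 2. The maximum is a constant minus $N\Psi/2$, where
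$$
\Psi(\phi,m)=\log R(\phi,m)+\frac2N\Big\{\Lambda(|\phi|)+\sum_jH(\phi_j)\Big\},
$$
$$
\Lambda(x)=\min_\theta\{\ell(\theta)x-(a_0-1)\log\theta-(p+b_0-1)\log(1-\theta)\}.
$$
The function $\Lambda$ is concave, and $\Lambda'(|\phi|)=\ell(\hat\theta)$.

Consider one iteration $(\phi,m)\mapsto(\phi^+,m^+)$. Write $R=R(\phi,m)$, $\bar\mu_j=m_j/\phi_j^+$ and $\mu_j^+=m_j^+/\phi_j^+$. Equation (4) says that $f_j'(\phi_j^+)=0$ for the strictly convex function
$$f_j(x)=\frac{Nm_j^2}{2Rx}+\ell(\hat\theta)x+H(x).$$
Subtracting its tangent at $\phi_j^+$ gives
$$
f_j(\phi_j)-f_j(\phi_j^+)=\frac N{2R}\phi_j(\mu_j-\bar\mu_j)^2+\mathrm{KL}(\phi_j,\phi_j^+).
$$
Let $D=\Psi(\phi,m)-\Psi(\phi^+,m^+)$. Concavity of $\log$ and $\Lambda$ implies
$$D\ge\frac2N\sum_j\{f_j(\phi_j)-f_j(\phi_j^+)\}+\frac{R(\phi^+,m)-R(\phi^+,m^+)}R.$$
Expanding the quadratic $R(\phi^+,\cdot)$ about its minimizer, we obtain
$$
\begin{aligned}
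D\ge{}&\frac1R\sum_j\phi_j(\mu_j-\bar\mu_j)^2+\frac2N\sum_j\mathrm{KL}(\phi_j,\phi_j^+)\\
&+\frac1R\|Z(m^+-m)\|^2+\frac1R\sum_j\phi_j^+(1-\phi_j^+)(\mu_j^+-\bar\mu_j)^2 .
\end{aligned}\tag{9}
$$

### Appendix B. Proofs for Section 3

We first show that the iterates remain in a sparse region. We then show that a run of iterations with little progress can occur there only near the oracle solution. The study of sparse local solutions has a precedent in Zhang and Zhang (2012).

Throughout, $n$ is large, and $C$ denotes absolute constants that do not depend on $C_0$. Put
$$\tau=2L/N,\qquad\omega=e^{-L/8},\qquad\delta=32/C_0.$$
By (A3), $L\to\infty$, $\kappa^{-2}\le L$ and $p\vee n\le e^{L/C_0}$. Each fixed polynomial in $n,p,L,1/\kappa$ occurring below is therefore at most $e^{L/100}$.

Since $|\operatorname{Logit}\hat\theta|\le\log p+O(1)$, we have $L\le\Lambda'\le2L$ on $[0,p]$. We also use the consequence of convex duality
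$$
-H(x)\le a\min(x,1-x)+e^{-a}\qquad(a\ge0). \tag{10}
$$

#### B.1 The Coefficients and the Oracle

**Lemma 6.** *For $a_1,\dots,a_s\in[0,1]$ and $B=\sum_ja_jb_j^2$,*
$$
\sum_ja_j\le K\log(1+B/\sigma^2),\qquad\sum_ja_jb_j\le2\sqrt K\big(\sqrt{\sigma^2+B}-\sigma\big).
$$
*If $\sigma$ and each $b_j$ are multiplied by factors in $[1/2,2]$, then $K$ grows by a factor of at most $16$.*

*Proof.* Let $w_j=\sigma^2+\sum_{i\ge j}a_ib_i^2$. Then $w_j\le Kb_j^2$ and $w_j-w_{j+1}=a_jb_j^2$, so
$$a_j\le K\int_{w_{j+1}}^{w_j}\frac{dx}x,\qquad a_jb_j\le\sqrt K\int_{w_{j+1}}^{w_j}\frac{dx}{\sqrt x}.$$
Summing proves the two inequalities.

For the last claim, $K$ is the least constant such that $\sigma^2+\sum_{b_j^2\le x}b_j^2\le Kx$ for all $x\ge b_s^2$. After the perturbation, the left side at any admissible $x$ is at most $4(\sigma^2+\sum_{b_j^2\le4x}b_j^2)\le16Kx$. ∎

Taking all $a_j=1$ gives the lower bound in (6). With (A2) and (A3), it follows that $s\le3KL\le3n/C_0$.

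The vector $\beta^\circ$ minimizes $\|z-Z\beta\|$ among vectors supported on $S$. Define
$$
\sigma_\circ=\|z-Z\beta^\circ\|,\quad\xi=Z^T(z-Z\beta^\circ),\quad\zeta=\max_j|\xi_j|,\quad K^\circ=K(\beta^\circ,\sigma_\circ).
$$
Note that $\xi_S=0$.

**Lemma 7.** *With probability tending to one, uniformly under (A1)–(A3), the ratios $\sigma_\circ/\sigma$ and $\beta_j^\circ/\beta_j^*$, $j\in S$, lie in $[1/2,2]$, and*
$$
\tau K^\circ\le\delta\kappa^2,\qquad\zeta^2\le\delta\kappa^2\tau\sigma_\circ^2. \tag{11}
$$

*Proof.* The bias of $\beta^\circ$ has norm at most $\|\beta^*\|/(v_1\kappa n)\le\sigma/(\kappa n)$. Each coordinate is normal with variance at most $\sigma^2/(\kappa n)$. Hence, with probability tending to one,
$$\max_j|\beta_j^\circ-\beta_j^*|\le3\sigma\kappa^{-1}\sqrt{\log n/n}.$$
This is at most $b_s/2$, because (A3) gives $b_s\ge\sigma/\sqrt K\ge C_0\sigma\kappa^{-2}\sqrt{\log n/n}$.

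Next, $n_v\sigma_\circ^2$ is at least the least squares residual sum of squares on $S$, which has law $\sigma^2\chi^2_{n-s}$. Evaluating at $\beta^*$ shows that it is at most $\|\epsilon\|^2+\sigma^2+\nu\lambda$. This proves the claim about $\sigma_\circ$. Lemma 6 then gives $\tau K^\circ\le32LK/n\le\delta\kappa^2$.

For $j\notin S$,
$$n_v\xi_j=X_j^T(I+v_1X_SX_S^T)^{-1}(X_S\beta_S^*+\epsilon).$$
This variable is normal with variance at most $n\sigma^2$. Its mean is at most $\sqrt n\|\beta^*\|/(2\sqrt{v_1})\le\sigma\sqrt n/2$ in absolute value. A union bound gives $\zeta^2\le4\sigma^2\log(p\vee n)/n$ with probability tending to one, and (A3) yields (11). ∎

Sections B.2–B.4 are deterministic on this event. In particular, $1/N\le\tau\le1$.

#### B.2 The Sparse Region

For any $(\phi,m)$, let $A$ be a random set that contains each $j$ independently with probability $\phi_j$. Put $e_j^A=\mu_j1\{j\in A\}-\beta_j^\circ$, and define
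$$
M_0=\sum_{j\notin S}\phi_j,\quad M_1=\sum_{j\in S}(1-\phi_j),\quad\mathcal E=E\|e^A\|^2,\quad\mathcal P=E\|Ze^A\|^2 .
$$
Since the columns of $Z$ have unit length,
$$
R=E\|z-Z_A\mu_A\|^2=\sigma_\circ^2+\mathcal P-2\xi^Tm. \tag{12}
$$
Both $\sum_{j\notin S}\phi_j\mu_j^2$ and $\sum_{j\in S}(1-\phi_j)(\beta_j^\circ)^2$ are at most $\mathcal E$. By Cauchy–Schwarz,
$$
\sum_{j\notin S}|m_j|\le\sqrt{M_0\mathcal E}. \tag{13}
$$

Let $W=\Psi-\log\sigma_\circ^2-2\Lambda(s)/N$. The bounds on $\Lambda'$ give
$$LM_0-2LM_1\le\Lambda(|\phi|)-\Lambda(s)\le2LM_0.$$
Using $H\le0$ and (10) with $a=L/2$, we obtain, for every $(\phi,m)$,
$$
\tfrac12\tau M_0-\tfrac52\tau M_1-\omega\le W-\log(R/\sigma_\circ^2)\le2\tau M_0. \tag{14}
$$

Call $\phi$ *sparse* if $M_0\le32/(\kappa\tau)$. A sparse $\phi$ has $|\phi|\le s+16N/(\kappa L)\le N$.

**Lemma 8.** *If $\phi$ is sparse, then for every $m$,*
$$
\mathcal E\le2\mathcal P/\kappa,\qquad|R-\sigma_\circ^2-\mathcal P|\le\tfrac12\mathcal P+4\delta\kappa\tau M_0\sigma_\circ^2\le\tfrac12(\mathcal P+\sigma_\circ^2), \tag{15}
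$$
$$
W+\omega\ge\frac\kappa8\log(1+\mathcal E/\sigma_\circ^2)+\frac\tau4(M_0+M_1). \tag{16}
$$

*Proof.* The first step uses the product form of the variational law, as do Huang, Zhang and Zhang (2026). Let $k=\lceil64/(\kappa\tau)\rceil\le40n/(\kappa L)$. By (A1), $\|Ze^A\|^2\ge\kappa\|e^A\|^2$ when $|A\setminus S|\le k$.

For each $j$, the event $|A\setminus(S\cup\{j\})|<k$ implies $|A\setminus S|\le k$. It is independent of $e_j^A$ and has probability at least $1-M_0/k\ge1/2$. Summing over $j$ gives $\mathcal P\ge\kappa\mathcal E/2$.

By (13),
$$2|\xi^Tm|\le2\zeta\sqrt{2M_0\mathcal P/\kappa}\le\mathcal P/2+4\zeta^2M_0/\kappa.$$
Together with (11) and (12), this proves (15).

Put $u=4\delta\kappa\tau M_0\le1/2$. Then $R/\sigma_\circ^2\ge\{1+\kappa\mathcal E/(4\sigma_\circ^2)\}(1-u)$, so
$$\log(R/\sigma_\circ^2)\ge\frac\kappa4\log(1+\mathcal E/\sigma_\circ^2)-8\delta\tau M_0 .$$
Lemma 6, applied to $(\beta^\circ,\sigma_\circ)$, gives
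$$\frac\kappa8\log(1+\mathcal E/\sigma_\circ^2)\ge\frac{\kappa M_1}{8K^\circ}\ge3\tau M_1.$$
Substitution in (14) proves (16). ∎

At an iterate, define the threshold $h=\sqrt{\tau R}$. Equation (4) becomes
$$x_j:=\operatorname{Logit}\phi_j^+=-\ell(\hat\theta)+L\bar\mu_j^2/h^2.$$
Also $\mathrm{KL}(\phi_j,\phi_j^+)=H(\phi_j)-\phi_jx_j+\log(1+e^{x_j})$. We apply (10) with $a=|x_j|/2$ in two cases.

If $\bar\mu_j^2\le h^2/2$, then $x_j\le-L/2$, and
$$
\phi_j^+\le e^{-L/2},\qquad\mathrm{KL}(\phi_j,\phi_j^+)\ge L\phi_j/4-e^{-L/4}. \tag{17}
$$
If $|\bar\mu_j|\ge2h$, then $x_j\ge L\bar\mu_j^2/(2h^2)\ge2L$, and
$$
\phi_j^+\ge\tfrac12,\qquad(1-\phi_j^+)\bar\mu_j^2\le h^2e^{-L},\qquad\mathrm{KL}(\phi_j,\phi_j^+)\ge\frac{L(1-\phi_j)\bar\mu_j^2}{4h^2}-e^{-L}. \tag{18}
$$

**Lemma 9.** *Every iterate of Algorithm 2 is sparse.*

*Proof.* Initially $M_0\le1$. Suppose that the current iterate is sparse. By (17) and $m_j=\phi_j^+\bar\mu_j$, we have $\phi_j^+\le e^{-L/2}+\sqrt2|m_j|/h$ for every $j$. By (15), $\mathcal E\le4R/\kappa$. Hence (13) gives
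$$
M_0^+\le1+\sqrt{\frac{2M_0\mathcal E}{\tau R}}\le1+\sqrt{\frac{8M_0}{\kappa\tau}}\le1+\frac{16}{\kappa\tau}\le\frac{32}{\kappa\tau}.\qquad∎
$$

#### B.3 Iterations with Little Progress

Write $W_t$, $R_t$ and $h_t$ for the values at $(\phi^{(t)},m^{(t)})$, and let $D_t=W_t-W_{t+1}\ge0$. Put $J=\lceil4L\rceil$ and $\alpha=1/(100NJ)$.

**Lemma 10.** *There is an absolute constant $C_2\ge1$ such that, if $t\ge1$ and $W_t-W_{t+J}\le\alpha$, then*
$$W_t\le C_2\kappa^{-2}(D_t+\omega).$$

*Proof.* By Cauchy–Schwarz,
$$
\sum_{i=t}^{t+J-1}\sqrt{D_i}\le\frac1{10\sqrt N}. \tag{19}
$$

*Step 1: the threshold and the residual correlations are stable.* In any iteration,
$$R(\phi^+,m^+)-R\le\sum_jm_j^2(1/\phi_j^+-1/\phi_j).$$
If $|\bar\mu_j|\ge2h$, the $j$th term is at most $\phi_j^+(1-\phi_j^+)\bar\mu_j^2\le h^2e^{-L}$. Otherwise it equals $\phi_j|\mu_j|(|\bar\mu_j|-|\mu_j|)$, which is at most $2h\phi_j|\bar\mu_j-\mu_j|$. Using (9), $|\phi|\le N$ and $\tau\le1$, we get
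$$R_{i+1}\le R_i\big(1+2\sqrt{ND_i}+\omega\big).$$
By (19), $R_i\le4R_t$, and hence $h_i\le2h_t$, for $t\le i\le t+J$.

By (8) and (9), $|g_j^{(i+1)}-g_j^{(i)}|\le\sqrt{R_iD_i}$. A second use of (19) gives $|g_j^{(i)}-g_j^{(t)}|\le h_t$ over the same range.

*Step 2: $|g_j^{(t)}|\le9h_t$ for all $j$.* Suppose this fails for some $j$. Then $|g_j^{(i)}|>8h_t$ for $t\le i\le t+J$.

Consider an iteration $i$ with $t\le i<t+J$. If $|\bar\mu_j|\ge2h_i$, then (8), (9) and (18) give
$$
|g_j^{(i+1)}|\le(1-\phi_j^+)|\mu_j^+-\bar\mu_j|+(1-\phi_j^+)|\bar\mu_j|\le\sqrt{R_iD_i}+h_i\le4h_t,
$$
a contradiction. Thus $|\bar\mu_j|<4h_t$, whereas $|\mu_j|\ge|g_j^{(i)}|>8h_t$. Since $\phi_j^+\bar\mu_j=\phi_j\mu_j$, it follows that $\phi_j^+\ge2\phi_j$.

As $t\ge1$, equation (4) gives $\phi_j^{(t)}\ge e^{-2L}/2$. After $J$ doublings we would have $\phi_j^{(t+J)}>1$, which is impossible.

For the rest of the proof, all quantities refer to iteration $t$, and $\bar D=D_t+\omega$.

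*Step 3: the irrelevant features.* For $j\notin S$ with $\bar\mu_j^2\le h^2/2$, use the divergence bound in (17). For the other $j\notin S$, use
$$\tau\phi_j\le2\phi_j\bar\mu_j^2/R\le4\phi_j\{\mu_j^2+(\mu_j-\bar\mu_j)^2\}/R.$$
Summing, and applying (9) and (15), gives
$$
\tau M_0\le4\bar D+4\mathcal E/R\le4\bar D+8\mathcal P/(\kappa R). \tag{20}
$$

*Step 4: the relevant features.* We have
$$g=\xi-Z^TZ(m-\beta^\circ),\qquad\mathcal P=\|Z(m-\beta^\circ)\|^2+\sum_j\phi_j(1-\phi_j)\mu_j^2.$$
Taking the inner product of (8) with $m-\beta^\circ$ therefore yields
$$
\mathcal P=\xi^Tm+\sum_{j\in S}(1-\phi_j)\mu_j\beta_j^\circ. \tag{21}
$$

If $\phi_j\le1/2$, put $\rho_j=0$. Otherwise put $\rho_j=|\mu_j-\bar\mu_j|+|\bar\mu_j|1\{|\bar\mu_j|\ge2h\}$. In both cases $|\mu_j|\le18h+\rho_j$, where the first case uses Step 2 and (8). By (9) and (18),
$$\sum_{j\in S}(1-\phi_j)\rho_j^2\le8R\bar D.$$
Now (13), (21) and Cauchy–Schwarz imply
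$$
\mathcal P\le\big(\zeta\sqrt{M_0}+\sqrt{8R\bar D}\big)\sqrt{\mathcal E}+18h\sum_{j\in S}(1-\phi_j)|\beta_j^\circ|. \tag{22}
$$

Apply Lemma 6 to $(\beta^\circ,\sigma_\circ)$ with $a_j=1-\phi_j$, so that $B\le2\mathcal P/\kappa$. Since $R\le\frac32(\sigma_\circ^2+\mathcal P)$, the last term of (22) is at most
$$
36\sqrt{\tau RK^\circ}\,\frac{2\mathcal P/\kappa}{\sqrt{\sigma_\circ^2+\mathcal P}}\le89\sqrt\delta\,\mathcal P\le\mathcal P/2 .
$$
Using $\mathcal E\le2\mathcal P/\kappa$ in the other term gives
$$\mathcal P\le\frac{16}\kappa(\zeta^2M_0+8R\bar D).$$
By (11), (20) and $\sigma_\circ^2\le2R$,
$$\zeta^2M_0\le8\delta\kappa^2R\bar D+16\delta\kappa\mathcal P.$$
For small $\delta$ the term in $\mathcal P$ can be absorbed. With (20) and (15), we conclude that
$$
\mathcal P\le CR\bar D/\kappa,\qquad\tau M_0\le C\bar D/\kappa^2,\qquad R-\sigma_\circ^2\le CR\bar D/\kappa .
$$
Since $\bar D/\kappa\le(\alpha+\omega)/\kappa\to0$, the last bound gives $\log(R/\sigma_\circ^2)\le C\bar D/\kappa$. The upper bound in (14) completes the proof. ∎

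#### B.4 Proof for Lemma 1

The sequence $W_t$ is nonincreasing by (9), and $W_t\ge-\omega$ by Lemmas 8 and 9. Comparing $m^{(0)}$ with the zero vector gives
$$R_0\le\|z\|^2=\sigma_\circ^2+\|Z\beta^\circ\|^2\le\sigma_\circ^2+s\|\beta^\circ\|^2\le\sigma_\circ^2(1+8nv_1).$$
Hence $W_0\le4L$ by (14).

Let $\alpha'=\kappa^2\alpha/(4C_2)$, and note that $\omega\le\alpha'$. Divide the iterations $t\ge1$ into consecutive blocks of length $J$. Among the first $\lceil5L/\alpha'\rceil$ blocks, there is one over which $W$ decreases by at most $\alpha'$. Its starting time satisfies $t_0\le C\kappa^{-2}nL^3$, and Lemma 10 gives $W_{t_0}\le\alpha/2$.

For every $t\ge t_0$, we then have $W_t-W_{t+J}\le\alpha/2+\omega\le\alpha$. Lemma 10 applies at all these times, so
$$W_{t+1}\le(1-\kappa^2/C_2)W_t+\omega.$$
After $\lceil C_2\kappa^{-2}L\rceil$ further iterations, and in particular for all $t\ge T_n$,
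$$
W_t+\omega\le3C_2\kappa^{-2}\omega. \tag{23}
$$
By (16), $M_0+M_1\le e^{-L/10}$ and $\mathcal E\le\sigma^2e^{-L/10}$. Finally, $M_0+M_1=\sum_j|\phi_j-\gamma_j^*|$, and $\|m-\beta^\circ\|^2\le\mathcal E$ by Jensen's inequality. ∎

#### B.5 Proofs for Theorems 2 and 3

On the event of Lemma 1, every $|\phi_j^{(t)}-\gamma_j^*|$ is below $1/2$ for $t\ge T_n$, so $\hat S_t=S$. On the same event,
$$
q_t(\gamma^*)=\prod_j\big(1-|\phi_j^{(t)}-\gamma_j^*|\big)\ge1-e^{-L/10}=1-(1+nv_1)^{-1/30}.\qquad∎
$$

#### B.6 Proof for Theorem 4

*Verification of the conditions.* Since $\log p\le n/C_1^2$, chi-square tail bounds show that all ratios $\|\tilde X_j\|/\sqrt n$ lie in $[1/2,2]$ with probability tending to one. The standardized coefficients are $\beta_j^*=\tilde\beta_j\|\tilde X_j\|/\sqrt n$. Thus (A2) holds, and Lemma 6 gives (A3) with $\kappa=\kappa_0/16$.

An $n\times d$ standard Gaussian matrix with $d\le n$ has smallest singular value at least $\sqrt n-\sqrt d-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Every set $A$ in (A1) has $|A|\le n/16$. Taking $x=\sqrt n/4$ gives $\lambda_{\min}(\tilde X_A^T\tilde X_A)\ge\kappa_0n/4$, except with probability $e^{-n/32}$.

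It suffices to consider sets $A\supseteq S$, and there are at most $(p+1)^{40n/(\kappa L)}\le e^{n/64}$ of them. Standardization loses a factor of at most four, so (A1) holds with probability tending to one. The preceding results now apply conditionally on $\tilde X$.

*Global optimality.* We show that $W\ge-\omega$ for all $(\phi,m)$. By (16), only vectors $\phi$ that are not sparse need attention.

For a fixed $A$ with $|A|\le n/2$, the least squares residual sum of squares $\mathrm{RSS}(A)$ has law $V_A\chi^2_{n-|A|}$, where
$$V_A=\operatorname{Var}(y_1\mid\tilde X_{1,A})\ge\sigma^2+\kappa_0\|\tilde\beta_{S\setminus A}\|^2.$$
Use the Chernoff bound $P(\chi_d^2\le xd)\le(ex)^{d/2}$ with $x=e^{-2}p^{-8i/n}$, where $i=|A\triangle S|$. The right side is at most $e^{-n/4}p^{-2i}$, and at most $p^i$ sets have a given $i$. With probability at least $1-2e^{-n/4}$, all such $A$ therefore satisfy
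$$\mathrm{RSS}(A)\ge\frac n{2e^2}V_A\,p^{-8|A\triangle S|/n}.$$

By concavity of the logarithm and Lemma 6,
$$\log(V_A/\sigma^2)\ge\kappa_0|S\setminus A|/K(\tilde\beta,\sigma)\ge3\tau|S\setminus A|.$$
We also have $8\log p/n\le\tau/4$, $n_v\le2n$ and $\sigma_\circ^2\le4\sigma^2$. Hence
$$
\log\frac{\mathrm{RSS}(A)+\nu\lambda}{n_v\sigma_\circ^2}\ge-5+\tfrac52\tau|S\setminus A|-\tfrac14\tau|A\setminus S|. \tag{24}
$$
Inequality (24) also holds when $|A|>n/2$. In that case its left side is at least $-2\log n$, and its right side is at most $\tau(11s/4-n/8)\le-L/16\le-2\log n$.

For every $A$ and $\mu$, we have $n_v\|z-Z_A\mu_A\|^2\ge\mathrm{RSS}(A)+\nu\lambda$. Jensen's inequality, (12) and (24) thus give
$$\log(R/\sigma_\circ^2)\ge-5+\tfrac52\tau M_1-\tfrac14\tau M_0.$$
By (14), $W\ge\tau M_0/4-5-\omega$. This is positive when $\phi$ is not sparse, since then $\tau M_0>32$.

It follows from (23) that $\sup\Omega-\Omega_t\le N(W_t+\omega)/2\le e^{-L/10}$ for all $t\ge T_n$. ∎

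#### B.7 Proof for Proposition 5

Summing the geometric series gives $\sigma^2+\sum_{i\ge j}b_i^2=Kb_j^2$ for every $j$, so $K(\tilde\beta,\sigma)=K$. Each $y_i$ has variance $\sigma^2(1-1/K)^{-s}$. Since the normal law maximizes entropy at a given variance, the mutual information between $S$ and $(\tilde X,y)$ is at most
$$-\frac{ns}2\log(1-1/K)\le\frac{ns}{2(K-1)}.$$
Fano's inequality and $\log\binom ps\ge s\log(p/s)$ give the result. ∎

## References

Carbonetto, P. and Stephens, M. (2012). Scalable variational inference for Bayesian variable selection in regression, and its accuracy in genetic association studies. *Bayesian Analysis* 7, 73–108.

Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics* 63, 1–38.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366.

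Feng, L. and Zhang, C.-H. (2019). Sorted concave penalized regression. *Annals of Statistics* 47, 3069–3098.

Fletcher, A. K., Rangan, S. and Goyal, V. K. (2012). Ranked sparse signal support detection. *IEEE Transactions on Signal Processing* 60. arXiv:1110.6188.

Huang, Q., Zhang, H. and Zhang, H. (2026). A structured variational Bayes method for sparse linear regression: theory and computation. arXiv:2612.04907.

Huang, X., Wang, J. and Liang, F. (2016). A variational algorithm for Bayesian variable selection. arXiv:1602.07640.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory* 60, 919–942.

Kim, Y., Wang, W., Carbonetto, P. and Stephens, M. (2024). A flexible empirical Bayes approach to multiple linear regression and connections with penalized regression. *Journal of Machine Learning Research* 25.

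Li, H., Golub, Y. and Lu, X. (2026). Adaptive mixture variational inference for spike-and-slab regression. arXiv:2609.38656.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics* 45, 2455–2482.

Ormerod, J. T., You, C. and Müller, S. (2017). A variational Bayes approach to variable selection. *Electronic Journal of Statistics* 11, 3549–3594.

Pati, D. (2026). Stability of sequential and parallel coordinate ascent variational inference. arXiv:2603.20929.

Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *Journal of the American Statistical Association* 117, 1270–1281.

Sun, T. and Zhang, C.-H. (2012). Scaled sparse linear regression. *Biometrika* 99, 879–898.

Takeuchi, K. (2024). Generalized approximate message-passing for compressed sensing with sublinear sparsity. arXiv:2409.06320.

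Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Transactions on Information Theory* 55, 5728–5741.

Wen, J., Zhang, R. and Yu, W. (2020). Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery. arXiv:2008.05071.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science* 27, 576–593.
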